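\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Comment}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmin}{\lambda_{\min}}
\renewcommand{\hat}{\widehat}

\title{On the Computational Complexity of Posterior Sampling\\
When Only the Central Limit Theorem Holds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belloni and Chernozhukov showed that a Gaussian random walk samples a
$d$-dimensional quasi-posterior with $O_p(d^3\ln d)$ evaluations of the
criterion function, and $O_p(d^2)$ for each further draw, when the criterion is
uniformly close to a quadratic. This uniform expansion is a sufficient
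condition for the Bernstein--von Mises theorem. We show that the conclusion of
that theorem is already enough for tractability. Let the target be any density
within total variation distance $\delta$ of an unknown normal law whose
variances are polynomially bounded above and below. From one warm starting
point, $O(d^2\ln d)$ evaluations produce a sampler with error $O(\delta)$ that
needs no further evaluations. If $\delta$ decays at a polynomial rate,
$O(d^2)$ evaluations suffice, and this order is optimal. Under the same
hypothesis the Gaussian walk can need $\exp(c\delta\sqrt d)$ steps, whatever
its step size.

Under the original uniform conditions we construct, from $d^2+d$ evaluations, a
Metropolis chain that has the exact target and uses one evaluation per step.
Its inverse conductance is $O_p(1)$, in place of the original $O_p(d)$. We then
give applications to integration and to M- and Z-estimation.
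\end{abstract}

\section{Introduction}

Bayesian and quasi-Bayesian estimators are defined by integrals, and in practice
they are computed by simulation. Their statistical justification in large
samples is the Bernstein--von Mises central limit theorem (CLT), by which the
posterior is close in total variation to a normal law. This paper asks whether
that statement, with no information about the smoothness, shape or tails of the
posterior, also makes the simulation tractable when the dimension $d$ grows with
the sample size $n$.

A motivating case is the quasi-posterior of Chernozhukov and Hong \cite{CH},
whose density is proportional to
\begin{equation}\label{eq:Z}
\exp\Big\{-\Big|\frac1{\sqrt n}\sum_{i=1}^n m(U_i,\theta)\Big|^2\Big\},
\qquad \theta\in\Theta\subset\RR^d,
\end{equation}
for data $U_i$ and a vector of moment functions $m$. In quantile problems
(\ref{eq:Z}) is a step function of $\theta$. Derivatives are then useless, and
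the natural measure of cost is the number of evaluations of the function.

Belloni and Chernozhukov \cite{BC} treated such targets by assuming that the
log-density is within $o_p(1)$ of a quadratic, \emph{uniformly} on a ball $K$
with radius of order $\sqrt d$ in the local parameter. Their Theorem 1 deduces
the CLT. Their main result, Theorem 2, deduces that the Gaussian walk on $K$ has
conductance $\phi$ with $1/\phi=O_p(d)$, and so mixes in
$O_p(d^2\ln(M/\varepsilon))$ steps from an $M$-warm start. The total cost,
including burn-in, is $O_p(d^3\ln d)$. Thus normality and tractability appear
there as two consequences of a stronger assumption. They also ask whether other
walks have better rates, and how best to exploit the proximity to a normal law.

We improve their main result in both its hypothesis and its conclusion.
Theorem \ref{thm:main} replaces the uniform expansion by closeness in total
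variation. It lowers the total cost to $O(d^2\ln d)$ for any number of draws,
and the cost depends only logarithmically on the eigenvalues of the limiting
covariance. Theorem \ref{thm:chain} keeps the original hypothesis and gives a
Metropolis chain with $1/\phi=O_p(1)$, after a set-up of $d^2+d$ evaluations.
Theorem \ref{thm:lower} shows that the Gaussian walk cannot achieve the first
result, that the order $d^2$ cannot be lowered, and that our sampling error has
the optimal dependence on the starting distribution.

The complexity of Metropolis algorithms has been studied closely since
\cite{BC}. For smooth, strongly log-concave targets with bounded condition
number, Andrieu, Lee, Power and Wang \cite{ALPW}, following Dwivedi et al.\
\cite{DCWY}, proved that the Gaussian walk has spectral gap of exact order $1/d$
and mixes in $O(d\ln d)$ steps. Liu and Tong \cite{LT} cover certain non-smooth
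targets. A bounded change of the log-density changes the gap by a bounded
factor, so $d$ evaluations per draw is the natural benchmark under the uniform
expansion. The closest successor of \cite{BC} is Tang and Yang \cite{TY}, who
obtain order $d^{1/3}$ steps for the Langevin algorithm from a warm start. They
use subgradients, and they also require uniform approximations. Dimension-free
gaps for Crank--Nicolson proposals \cite{CRSW} are known under regularity
conditions relative to a given normal measure \cite{HSV,KR}. Normal proposals
for concentrating posteriors are studied in \cite{RS,Brown}. Ascolani and
Zanella \cite{AZ} use a CLT in total variation, for a parameter of fixed
dimension, to analyze Gibbs samplers with exact conditional draws. We know of no
earlier polynomial bound on evaluations, in growing dimension, that assumes only
closeness in total variation.

Our method combines several existing ideas. Fitting a normal law by repeated
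regression of the log-density on quadratics is due to Richard and Zhang
\cite{RZ} and Salimans and Knowles \cite{SK}; see also \cite{LCB}. The
resistance of least absolute deviations to a constant fraction of gross errors
is known from Cand\`es and Tao \cite{CT} and Karmalkar and Price \cite{KP}.
Widening a Gaussian window is the cooling scheme of Cousins and Vempala
\cite{CV}. With a randomly moving center it is Eldan's stochastic localization
\cite{Eldan}, in the form given in \cite{EM}, run backwards. Our contribution is
to show that along this path a robust regression can follow the unknown normal
law from a single point to its full scale, with no accumulation of error.
Theorem \ref{thm:chain} uses the standard passage from hypercontractivity
\cite{Nelson} to expansion of small sets \cite{OD}.

Section \ref{sec:setup} states the conditions and the problem. Section
\ref{sec:sampling} contains the results on sampling and the proof of the main
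theorem. Section \ref{sec:int} treats integration, and Section \ref{sec:appl}
gives applications. The remaining proofs are in the Appendix.

\begin{remark}[Notation]
We write $|v|$ for the Euclidean norm, $|v|_A=|A^{1/2}v|$, and $\|\cdot\|_F$ for
the Frobenius norm. A quadratic is a polynomial of degree at most two. Unless
stated otherwise, $C$ and $c$ are positive absolute constants that may change
from line to line. We have not tried to optimize them. We take $d\ge3$, and we
often use $P(|Z|>2\sqrt d)\le e^{-d/2}$ for $Z\sim N(0,I_d)$.
\end{remark}

\section{The Setup and The Problem}\label{sec:setup}

Let $x\in\RR^d$ be the local parameter, that is, a translate of $\sqrt n\,\theta$.
Let $\ell:\RR^d\to[0,\infty)$ be measurable with $0<\int\ell<\infty$, and let
$Q$ be the law with density $f=\ell/\int\ell$. An algorithm may evaluate $\ell$
at points of its choice. Our main conditions are the following.

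\begin{itemize}
\item[\textbf{T.1}] There is a normal law $\Gamma=N(\mu,J^{-1})$ with
$\|Q-\Gamma\|_{\TV}\le\delta$. We enlarge $\delta$ if necessary so that
$\delta\ge e^{-d/2}$.
\item[\textbf{T.2}] The eigenvalues of $J$ lie in $[1/\Lambda,\Lambda]$. The
bound $\Lambda$ is known, while $\mu$, $J$ and $\delta$ need not be.
\end{itemize}

For comparison, here are the uniform conditions in the form that we use. The
limit is as $d\to\infty$, and $\lmin>0$ is the smallest eigenvalue of $J$.

\begin{itemize}
\item[\textbf{U.1}] $K=\{|x|\le R\}$, where $R^2\ge C_K^2\,d/\lmin$ for a fixed
$C_K>1$.
\item[\textbf{U.2}] $|\ln\ell(x)+x^\top Jx/2|\le\Delta$ for all $x\in K$, where
$0<\Delta\to0$.
\end{itemize}

\begin{remark}
U.1 is the choice of radius made in Comment 2.1 of \cite{BC} and in all the
applications there. Their conditions C.2 and C.3 give U.2 with
$\Delta=\epsilon_1+\epsilon_2\|K\|_J^2/2$, and they also make $\Lambda$ bounded.
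Their condition C.1 adds that $Q(K)\to1$. We state our results for fixed data.
When $\delta$ or $\Delta$ is only $o_p(1)$, the conclusions hold with
probability tending to one.
\end{remark}

Let $\varphi$ be the density of $\Gamma$, and write
\begin{equation}\label{eq:qr}
\ln\ell=q+r,\qquad q=\ln\varphi+\ln\textstyle\int\ell,\qquad
r=\ln(f/\varphi)\in[-\infty,\infty).
\end{equation}
Here $q$ is a quadratic. If $0<\eta\le1$ and $|r|>\eta$, then
$|e^r-1|\ge\eta/2$. Hence T.1 gives
\begin{equation}\label{eq:bad}
\Gamma(|r|>\eta)\le4\delta/\eta .
\end{equation}
This is all the control that we have on $r$. The density may vanish on walls
that cut the space into pieces, and it may have spikes of any height. It may
also be arbitrary near $\mu$, since a normal law in high dimension has almost no
mass there.

\medskip
\noindent\textbf{The Problem of the Paper.} A starting law $Q_0$ is $M$-warm for
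$Q$ if $Q_0(A)\le MQ(A)$ for all measurable $A$. We have four tasks:
\begin{itemize}
\item[\textbf{I.}] Bound the cost of sampling from $Q$ under T.1--T.2 alone.
\item[\textbf{II.}] Under U.1--U.2, find a chain of optimal conductance for the
restriction $Q_K=Q(\cdot\mid K)$, which is the target in \cite{BC}.
\item[\textbf{III.}] Determine how far these bounds can be improved.
\item[\textbf{IV.}] Draw the consequences for integration and for statistical
models.
\end{itemize}

\section{The complexity of sampling}\label{sec:sampling}

\subsection{Set-Up and Main Result}

The algorithm takes a starting point $x_0$ and a speed $\tau\in[1,\ln d]$. On a
first reading one may take $\tau=1$. Let
\[
s_k=\frac{(1+\tau/d)^k}{\Lambda d^3},\qquad k=0,\dots,k_*,
\]
where $k_*$ is the first index with $s_{k_*}\ge\Lambda d^3$. Thus
$k_*\le Cd\ln(d\Lambda)/\tau$. Let $B$ be a standard Brownian motion in $\RR^d$,
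independent of $x_0$, and define the centers and windows
\[
y_k=x_0+B(s_k),\qquad w_k(x)=\exp\{-|x-y_k|^2/(2s_k)\}\quad(k\le k_*),
\qquad w_{k_*+1}=1.
\]
The algorithm maintains a quadratic $\hat q$, initially zero. For
$k=0,\dots,k_*+1$ it performs the following stage.
\begin{enumerate}
\item If $d$ divides $k$, or if $k=k_*+1$, let $V$ be the space of quadratics
(a \emph{full} stage). Otherwise let $V$ be the space of affine functions (an
\emph{affine} stage).
\item Draw $N=\lceil C_0\dim V\rceil$ independent points $X_i$ from the normal
law $\hat\nu_k$ with density proportional to $e^{\hat q}w_k$. Here $C_0$ is the
constant of Lemma \ref{lem:lad}.
\item Find $\hat v\in V$ minimizing
$\sum_i|\ln\ell(X_i)-\hat q(X_i)-\hat v(X_i)|$, and replace $\hat q$ by
$\hat q+\hat v$. If $\ell(X_i)=0$, use $0$ in place of $\ln\ell(X_i)$.
\end{enumerate}
The output is the normal law $\hat\Gamma$ with density proportional to
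$e^{\hat q}$. If one of these densities cannot be normalized, the algorithm
stops and returns $N(x_0,I)$. Step 3 is a linear program with $O(d^2)$ variables
and constraints.

\begin{theorem}[Main Result on Complexity of Sampling]\label{thm:main}
The algorithm uses at most
\[
C\,d^2\ln(d\Lambda)/\tau
\]
evaluations of $\ell$, and it has the following properties.

(a) Assume T.1--T.2, and let the law of $x_0$ be $M$-warm for $Q$. Then
\[
\|\hat\Gamma-Q\|_{\TV}\le C\delta
\quad\text{with probability at least}\quad
1-Ce^{2\tau}M\delta-C\ln(d\Lambda)e^{-c\sqrt d}.
\]

(b) Assume U.1--U.2, $Q(K)\to1$, and T.2 with $\Lambda$ at most polynomial in
$d$. Let $\tau=1$, and let $x_0$ be any point with $|x_0|\le R/C_K$ and
$|x_0|_J\le d$. Then T.1 holds with $\mu=0$ and some $\delta\to0$, and
$\|\hat\Gamma-Q\|_{\TV}\le C\delta$ with probability tending to one.
\end{theorem}

Draws from $\hat\Gamma$ require no evaluations of $\ell$. For bounded $M$ and
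polynomial $\Lambda$, part (a) with $\tau=1$ says that a CLT with any rate at
all gives a sampler at cost $O(d^2\ln d)$. If $M\delta\le d^{-a}$ for a fixed
$a\in(0,1]$, the choice $\tau=\max\{1,(a/4)\ln d\}$ lowers the cost to $O(d^2)$,
with failure probability $O(d^{-a/2})$.

Part (b) shows that no warm start is needed in the setting of \cite{BC}. There
$|x_0|_J=O(\sqrt d)$ on $K$, and U.1 remains true when $C_K$ is lowered toward
one. So the start may be any point within a fixed proper fraction of the radius
of $K$. The algorithm is told neither $K$ nor its center.

\subsection{Proof of the Main Result}

\subsubsection{Outline of the Proof}

We estimate the quadratic $q$ in (\ref{eq:qr}), treating $r$ as noise with gross
outliers. The difficulty is to place the design points. By (\ref{eq:bad}) the
values of $\ell$ are reliable only at points typical for $\Gamma$, and a crude
estimate of $\Gamma$ produces almost no such points.

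We therefore pass through the laws $\nu_k$ with density proportional to
$\varphi w_k$. The first is so narrow that it hardly depends on $q$, and the
last is $\Gamma$. Because the windows have random centers, the mass that $\nu_k$
gives to the outliers is a martingale when $x_0\sim\Gamma$. It is therefore small
at all stages simultaneously. If $\hat\nu_k$ is within a small constant of
$\nu_k$, the regression reduces the error to the level of the noise. Passing to
the next window enlarges the error by a bounded factor, which closes the
induction.

The windows must be close together, because their means move by about $\sqrt d$
standard deviations each time $s_k$ doubles. The curvature, however, needs to be
refitted only once in $d$ stages. This saves a factor $d$ in the cost.

\subsubsection{Auxiliary Results}

The following four lemmas are proved in the Appendix. Fix $\beta=10^{-4}$.

\begin{lemma}[Robust regression]\label{lem:lad}
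There is an absolute constant $C_0$ with the following property. Let $\nu$ be a
nondegenerate normal law on $\RR^d$, and let $V$ be the space of affine functions
or the space of quadratics. Let $g$ be a measurable real function with
$\nu(|g-v|>\eta)\le\beta$ for some $v\in V$ and $\eta>0$. Let $X_1,\dots,X_N$ be
independent draws from $\nu$, where $N=\lceil C_0\dim V\rceil$. With probability
at least $1-Ce^{-c\sqrt d}$, every $\hat v\in V$ that minimizes
$\sum_i|g(X_i)-\hat v(X_i)|$ satisfies $\|\hat v-v\|_{L^2(\nu)}\le40\eta$.
\end{lemma}

For $\nu=N(m,A^{-1})$ and a quadratic $u$, define
\[
b_\nu(u)=\|A^{-1/2}\,\nabla^2u\,A^{-1/2}\|_F,\qquad
[u]_\nu^2=|A^{-1/2}\nabla u(m)|^2+b_\nu(u)^2 .
\]

\begin{lemma}[Change of normal law]\label{lem:norm}
Let $\nu=N(m,A^{-1})$ and $\nu'=N(m',(A')^{-1})$, and let $u,p$ be quadratics.

(i) $[u]_\nu\le\sqrt2\,\|u\|_{L^2(\nu)}$, and the $L^2(\nu)$ distance from $u$ to
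the affine functions is $b_\nu(u)/\sqrt2$.

(ii) If $A'\succeq A/L$, then $b_{\nu'}(u)\le L\,b_\nu(u)$. If $A'\succeq A/2$
and $|m'-m|_A\le S$, where $S\ge1$, then $[u]_{\nu'}\le3S[u]_\nu$.

(iii) If $[p]_\nu\le1/2$, then the law $\hat\nu\propto e^p\nu$ is normal, and
\[
\|\hat\nu-\nu\|_{\TV}\le[p]_\nu,\qquad b_{\hat\nu}(u)\le2b_\nu(u),\qquad
[u]_\nu\le5\|u\|_{L^2(\hat\nu)} .
\]
\end{lemma}

Write $\nu_k=N(m_k,A_k^{-1})$. Then $\nu_{k_*+1}=\Gamma$, and for $k\le k_*$
\begin{equation}\label{eq:nuk}
A_k=J+s_k^{-1}I,\qquad m_k-\mu=(I+s_kJ)^{-1}(y_k-\mu).
\end{equation}

\begin{lemma}[Consecutive windows]\label{lem:path}
Assume T.2 and $|x_0-\mu|_J\le d$. With probability at least
$1-(2k_*+1)e^{-d/2}$ over $B$, we have $[q]_{\nu_0}\le4/\sqrt d$, and
$[u]_{\nu_{k+1}}\le15\tau[u]_{\nu_k}$ for all $k\le k_*$ and all quadratics $u$.
\end{lemma}

\begin{lemma}[Few outliers in every window]\label{lem:clean}
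For $\eta\in(0,1]$ let $\mathcal G_\eta$ be the event
\[
|x_0-\mu|_J\le d\qquad\text{and}\qquad
\max_{k\le k_*}\nu_k(|r|>\eta)\le\beta/4 .
\]
Under the hypotheses of Theorem \ref{thm:main}(a),
$P(\mathcal G_\eta)\ge1-CM\delta/\eta$. Under those of Theorem
\ref{thm:main}(b), T.1 holds with $\mu=0$ and some $\delta\to0$, and
$P(\mathcal G_\eta)\to1$ for each fixed $\eta$.
\end{lemma}

\subsubsection{Proof of Theorem \ref{thm:main}}

There are at most $k_*/d+2$ full stages, each costing $O(d^2)$ evaluations, and
at most $k_*$ affine stages, each costing $O(d)$. Since $\tau\le\ln d$, this
gives the bound on the cost.

For the probability statements we may assume that $d$ exceeds any fixed absolute
constant, by enlarging $C$. Put $\eta=c_1e^{-2\tau}$, where the absolute constant
$c_1\in(0,1)$ is chosen below. Condition on values of $x_0$ and $B$ for which
$\mathcal G_\eta$ and the conclusions of Lemma \ref{lem:path} hold.

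At a given stage let $p=\hat q-q$ be the error before the update, and let
$p^+=p+\hat v$ be the error after it. Then $\hat\nu_k\propto e^p\nu_k$, and the
response in the regression equals $r-p$ wherever $r$ is finite. We apply Lemma
\ref{lem:lad} once per stage, conditionally on the earlier stages. We claim
that, as long as these applications succeed,
\begin{equation}\label{eq:ind}
[p]_{\nu_k}\le\beta/4\qquad\text{at the start of stage }k .
\end{equation}

For $k=0$ we have $p=-q$, so the claim follows from Lemma \ref{lem:path}.
Suppose that it holds at a stage $k\le k_*$. By Lemma \ref{lem:norm}(iii) the law
$\hat\nu_k$ is well defined, and by $\mathcal G_\eta$
\begin{equation}\label{eq:out}
\hat\nu_k(|r|>\eta)\le\beta/2 .
\end{equation}

\emph{Full stage.} Lemma \ref{lem:lad} with $v=-p$ gives
$\|p^+\|_{L^2(\hat\nu_k)}\le40\eta$. By Lemma \ref{lem:norm}(iii),
\begin{equation}\label{eq:full}
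[p^+]_{\nu_k}\le200\eta .
\end{equation}

\emph{Affine stage.} The Hessian of $p$ has not changed since the last full
stage $j$, and $k-j<d$. Thus $s_k\le e^\tau s_j$ and $A_k\succeq e^{-\tau}A_j$.
By (\ref{eq:full}) at stage $j$ and Lemma \ref{lem:norm}(ii)--(iii),
$b_{\hat\nu_k}(p)\le400e^\tau\eta$. By Lemma \ref{lem:norm}(i) we can write
$p=p_1+p_2$, with $p_1$ affine and $\|p_2\|_{L^2(\hat\nu_k)}\le400e^\tau\eta$.
Chebyshev's inequality and (\ref{eq:out}) give
\[
\hat\nu_k\Big(|r-p_2|>\eta+400\sqrt{2/\beta}\;e^\tau\eta\Big)\le\beta .
\]
Lemma \ref{lem:lad} with $v=-p_1$ now yields
$\|\hat v+p_1\|_{L^2(\hat\nu_k)}\le Ce^\tau\eta$. Since $p^+=(\hat v+p_1)+p_2$,
Lemma \ref{lem:norm}(iii) gives $[p^+]_{\nu_k}\le Ce^\tau\eta$.

In both cases $[p^+]_{\nu_k}\le C_1e^\tau\eta$, with an absolute constant
$C_1\ge1$ that does not depend on $c_1$. By Lemma \ref{lem:path},
\[
[p^+]_{\nu_{k+1}}\le15C_1\tau e^\tau\eta\le15C_1c_1 .
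\]
The choice $c_1=\beta/(60C_1)$ proves (\ref{eq:ind}) at stage $k+1$.

It remains to treat the last stage, where $\nu_{k_*+1}=\Gamma$. Put
$\eta'=16\delta/\beta$. If $200\eta'>1/2$, the bound $C\delta$ on the total
variation distance is trivial. Otherwise (\ref{eq:bad}) and (\ref{eq:ind}) give
(\ref{eq:out}) with $\eta'$ in place of $\eta$. The argument for a full stage
then gives $[p^+]_\Gamma\le200\eta'$. Since $\hat\Gamma\propto e^{p^+}\Gamma$,
Lemma \ref{lem:norm}(iii) shows that
\[
\|\hat\Gamma-Q\|_{\TV}\le200\eta'+\delta\le C\delta .
\]

The total probability of failure is at most
\[
P(\mathcal G_\eta^c)+(2k_*+1)e^{-d/2}+C(k_*+2)e^{-c\sqrt d}
\le P(\mathcal G_\eta^c)+C\ln(d\Lambda)e^{-c\sqrt d},
\]
after a change of constants. Both parts now follow from Lemma \ref{lem:clean}.
\qed

\subsection{The case of the uniform conditions}\label{sec:chain}

Under U.1--U.2 the approximation error can be removed by a Metropolis filter. As
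in \cite{BC}, the target is now $Q_K$, and the ball $K$ is known to the
algorithm.

The set-up has two parts. First, with $e_i$ the coordinate vectors, define a
symmetric matrix $\hat J$ by
\[
\hat J_{ii}=-\frac{2\ln\ell(Re_i)}{R^2},\qquad
\hat J_{ij}=\frac1{R^2}\Big\{\ln\ell\Big(R\,\frac{e_i-e_j}{\sqrt2}\Big)
-\ln\ell\Big(R\,\frac{e_i+e_j}{\sqrt2}\Big)\Big\}\quad(i<j).
\]
This takes $d^2$ evaluations. Second, let $v_i$ be orthonormal eigenvectors of
$\hat J$ with eigenvalues $\hat\lambda_i$, and use $d$ more evaluations to define
\[
h_0(x)=\ln\ell(x)+\tfrac12x^\top\hat Jx,\qquad
h(x)=h_0(x)-\sum_{i=1}^d\frac{h_0(Rv_i)}{R^2\hat\lambda_i}\qquad(x\in K).
\]
Let $\gamma=N(0,\hat J^{-1})$, so that $Q_K\propto e^h1_K\gamma$. For $x\in K$
and integers $k\ge1$ put
\[
\bar k(x)=1+\lfloor\max\{h(x),0\}\rfloor,\qquad
W_k(x)=\frac{e^{h(x)}}{\bar k(x)}\,1\{k\le\bar k(x)\},
\]
and put $W_k=0$ outside $K$. One step of the chain from $x$ is as follows. Draw
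$k$ uniformly from $\{1,\dots,\bar k(x)\}$, draw $\xi\sim\gamma$, and propose
\begin{equation}\label{eq:prop}
y=\sqrt{1-1/k}\;x+\xi/\sqrt k .
\end{equation}
Accept $y$ with probability $\min\{1,W_k(y)/W_k(x)\}$. A step needs at most one
new evaluation of $\ell$.

For a kernel $P$ with stationary law $Q_K$, the conductance is
\[
\phi=\inf_{0<Q_K(A)\le1/2}\ \frac1{Q_K(A)}\int_AP(x,K\setminus A)\,Q_K(dx).
\]
Let $Q_t$ denote the law of the chain after $t$ steps.

\begin{theorem}[Dimension-Free Conductance]\label{thm:chain}
Assume U.1--U.2. For all large $d$, the matrix $\hat J$ is positive definite,
and the chain is reversible for $Q_K$, with nonnegative spectrum and spectral
gap at least $10^{-4}$. Hence
\[
1/\phi\le2\cdot10^4,\qquad
\|Q_t-Q_K\|_{\TV}\le\sqrt M\,(1-10^{-4})^t
\]
for every $Q_0$ that is $M$-warm for $Q_K$. For $Q_0=\gamma(\cdot\mid K)$ the
second bound holds with $1$ in place of $\sqrt M$. In particular, a draw with
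error $\varepsilon\le1/2$ costs $d^2+d+O(\ln(1/\varepsilon))$ evaluations in all,
and each further independent draw costs $O(\ln(1/\varepsilon))$.
\end{theorem}

\begin{remark}
No bound on the eigenvalues of $J$ is used. At typical points $\bar k=1$, and
the chain is an independence sampler. That sampler alone would not suffice. The
errors in the entries of $\hat J$ can all have the same sign, in which case $h$
reaches order $\Delta d$ on part of $K$. An independence proposal is accepted
there with probability $e^{-c\Delta d}$. The rule (\ref{eq:prop}) shortens the
step at exactly those points.
\end{remark}

\subsection{Lower bounds}

The next result concerns arbitrary randomized algorithms, except in part (a).

\begin{theorem}[Limits of Improvement]\label{thm:lower}
Let $d$ be large, and let $e^{-d/2}\le\delta\le1/2$.

(a) There are a target satisfying T.1 with $\Gamma=N(0,I)$ and a $2$-warm start
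such that, for every $\sigma>0$, the Metropolis walk with $N(0,\sigma^2I)$
increments has $\|Q_t-Q\|_{\TV}\ge1/4$ for all $t\le e^{\delta\sqrt d/32}/32$.

(b) Let $2\le M\le1/\delta$. For every algorithm that makes at most $e^{d/8}$
evaluations, there are a target satisfying T.1 with $J=I$ and an $M$-warm start
for which the law of the output point is at distance at least $M\delta/4$ from
$Q$.

(c) Let an algorithm receive one exact draw from $Q=N(0,J^{-1})$ and make at
most $d^2/4$ evaluations. For some $J$ with $I/2\preceq J\preceq2I$, the
probability that it returns a normal law within distance $1/2$ of $Q$ is at most
$e^{-cd^2}$. Nor can it return, for every such $J$, a list of $2^{18}d$ points
whose joint law is within distance $1/2$ of that of independent draws from $Q$.
\end{theorem}

All distances here are in total variation. Part (a), with $\delta=d^{-1/4}$ for
instance, shows that Theorem 2 of \cite{BC} becomes false for the Gaussian walk
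if only the CLT is assumed. By Theorem \ref{thm:main}(a) with $\tau=1$, a draw
from $\hat\Gamma$ has unconditional error at most
$CM\delta+C\ln(d\Lambda)e^{-c\sqrt d}$. Part (b) shows that the term $M\delta$ is
sharp. Part (c) shows that the cost in Theorem \ref{thm:main} is optimal up to
the factor $\ln(d\Lambda)/\tau$. It also shows that the set-up cost in Theorem
\ref{thm:chain} has the optimal order, because after the set-up such a list
costs only $O(d\ln d)$ evaluations.

\section{The complexity of Monte Carlo integration}\label{sec:int}

Let $g$ be a function with $|g|\le\bar g$. On the event of success in Theorem
\ref{thm:main}, $\int g\,d\hat\Gamma$ is within $C\bar g\delta$ of $\int g\,dQ$,
simultaneously for all such $g$. Under the uniform conditions any accuracy can
be reached. Let $X_t$ be the chain of Section \ref{sec:chain}, started from
$\gamma(\cdot\mid K)$, and let $v_g$ be the variance of $g$ under $Q_K$.

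\begin{theorem}[Complexity of Integration]\label{thm:int}
Assume U.1--U.2, and let $d$ be large. If $N_0\ge C\ln(2+\bar g^2/\varepsilon)$
and $N\ge\max\{1,Cv_g/\varepsilon\}$, then
\[
E\Big(\frac1N\sum_{t=N_0+1}^{N_0+N}g(X_t)-\int g\,dQ_K\Big)^2\le\varepsilon .
\]
\end{theorem}

Table \ref{tab} compares the costs. After the set-up, the chain is as efficient
as independent sampling, up to an absolute constant. It improves on the
benchmark $d/\varepsilon$ when $1/\varepsilon\gg d$. For a few draws from a well
conditioned target that satisfies the uniform conditions, the Gaussian walk can
still be cheaper, since it has no set-up cost.

\begin{table}[ht]
\centering\small
\caption{Orders of the number of evaluations for mean square error
$\varepsilon$, with $\bar g=O(1)$. The second row assumes a bounded condition
number. The last row is conditional on success in Theorem \ref{thm:main}.}
\label{tab}
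\medskip
\begin{tabular}{llll}
\hline\hline
Method & Conditions & Set-up and burn-in & Afterwards\\
\hline
Gaussian walk \cite{BC} & uniform expansion &
$d^3\ln d\cdot\ln(1/\varepsilon)$ & $d^2/\varepsilon$\\
Gaussian walk \cite{ALPW} & smooth, strongly log-concave &
$d\ln(d/\varepsilon)$ & $d/\varepsilon$\\
Theorem \ref{thm:chain} & uniform expansion &
$d^2+\ln(1/\varepsilon)$ & $1/\varepsilon$\\
Theorem \ref{thm:main} & CLT only, $\varepsilon\ge C\delta^2$ &
$d^2\ln(d\Lambda)/\tau$ & none\\
\hline\hline
\end{tabular}
\end{table}

\section{Applications}\label{sec:appl}

Theorem \ref{thm:main}(a) turns any CLT in total variation into a complexity
bound from a warm start. Two examples show how much weaker the resulting growth
conditions can be.

\subsection{M-estimation}

For exponential families, \cite{BC} verify the uniform conditions when
$d^3/n\to0$. Katsevich \cite{Kat} proves for generalized linear models, which
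include these families, that T.1 holds with $\delta$ of order $d/\sqrt n$, up to
negligible terms and a factor that depends on the model. She shows that the
factor is bounded for log-concave exponential families and for logistic
regression with Gaussian design. Under her conditions, Theorem
\ref{thm:main}(a) therefore applies to these two models when $d^2/n\to0$. For
particular smooth regression models, methods that use the form of the likelihood
cover still larger dimensions \cite{CZ}. The interest of Theorem \ref{thm:main}
is that it uses no such structure.

\subsection{Z-estimation}

We next consider a discontinuous criterion of the form (\ref{eq:Z}). The example
is separable after a linear change of variables. This keeps the calculation
short, and the algorithm does not use it.

\begin{itemize}
\item[\textbf{Z.1}] The data are i.i.d.\ vectors $U_1,\dots,U_n$ in $\RR^d$. The
$\alpha$-quantile of $U_{ij}$ is $a_j^\top\theta_0$, where the matrix with rows
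$a_j^\top$ is invertible. The moment functions are
$m_j(U_i,\theta)=1\{U_{ij}\le a_j^\top\theta\}-\alpha$.
\item[\textbf{Z.2}] The prior is flat on
$\{\theta:\max_j|a_j^\top(\theta-\theta_0)|\le1\}$. Within distance $1$ of
$a_j^\top\theta_0$, the variable $U_{ij}$ has a density that is Lipschitz and
bounded above and away from zero, uniformly in $j$ and $n$.
\end{itemize}

\begin{theorem}\label{thm:Z}
Under Z.1--Z.2 there is a data-dependent normal law $\Gamma$ such that
$E\|Q-\Gamma\|_{\TV}^2\le Cd/\sqrt n$, where $C$ depends only on the bounds in
Z.2. Its precision matrix is $J=2\sum_j\kappa_j^2a_ja_j^\top$, where $\kappa_j$
is the density of $U_{ij}$ at $a_j^\top\theta_0$.
\end{theorem}

Thus T.1 holds with $\delta=o_p(1)$ when $d^2/n\to0$. For quantile moments, the
condition ZE.3 of \cite{BC} requires $d^5\ln^2n/n\to0$.

\section{Conclusion}

Given a warm start, asymptotic normality in total variation is enough to sample
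a posterior with a nearly quadratic number of evaluations. No smoothness,
log-concavity or uniform expansion is needed, although the Gaussian walk must be
replaced. When the uniform expansion does hold, a quadratic set-up cost buys a
Metropolis chain whose conductance does not depend on the dimension.

Two questions remain open. We do not know whether the factor $\ln d$ is needed
when $\delta$ tends to zero slowly. We also do not know whether, under T.1 with
bounded $\Lambda$, a single draw can be obtained with $o(d^2)$ evaluations.

\appendix
\section{Proofs of Other Results}

We use Nelson's hypercontractive inequality \cite{Nelson}, \cite[Ch.~11]{OD} in
two forms. Let $\nu$ be a normal law. First, every quadratic satisfies
$\|u\|_{L^4(\nu)}\le3\|u\|_{L^2(\nu)}$. Second, if $\nu$ is centered, $X$ and
$\xi$ are independent draws from $\nu$, and $0\le\rho<1$, then
\begin{equation}\label{eq:nelson}
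E\big[u(X)\,u(\rho X+\sqrt{1-\rho^2}\,\xi)\big]\le\|u\|_{L^{1+\rho}(\nu)}^2
\qquad\text{for all measurable }u\ge0 .
\end{equation}
We also use the following consequence of Bousquet's inequality \cite{Bou}. Let
$Y=\sup_F|N^{-1}\sum_iF(X_i)|$, where the $X_i$ are i.i.d.\ and $F$ ranges over a
separable class of functions with mean zero, variance at most one, and
$|F|\le b$. Then
\begin{equation}\label{eq:bou}
P\big(Y>2EY+\sqrt{2t/N}+4bt/(3N)\big)\le e^{-t}\qquad(t>0).
\end{equation}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:lad}}]
By an affine change of variables we may take $\nu=N(0,I)$. We may also assume
that $d$ is large. Let $d_V=\dim V$, and let $\psi(z)\in\RR^{d_V}$ list the
orthonormal Hermite basis of $V$. Then $E|\psi|^2=d_V$. Moreover $|\psi(z)|^2$
equals $1+|z|^2$ in the affine case, and $1+|z|^2+\frac12\|zz^\top-I\|_F^2$ in
the quadratic case. In both cases $|\psi|^2\le Cd_V$ on the set
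$S=\{|z|\le2\sqrt d\}$. All the $X_i$ lie in $S$ with probability at least
$1-Ne^{-d/2}$.

Define $\sigma=1$ on $S\cap\{|g-v|\le\eta\}$, $\sigma=-1$ on the rest of $S$, and
$\sigma=0$ outside $S$. For every $u\in V$ the triangle inequality gives
\begin{equation}\label{eq:tri}
|g-v-u|-|g-v|\ge\sigma|u|-2\eta\qquad\text{on }S .
\end{equation}
Let $u\in V$ have $\|u\|_2=1$. By H\"older's inequality,
$1\le\|u\|_1^{1/3}\|u\|_4^{2/3}$, so $\|u\|_1\ge1/9$. By Cauchy--Schwarz,
\[
E[\sigma|u|]\ge\tfrac19-2\sqrt\beta-e^{-d/4}\ge0.09 .
\]
Let $Y$ be the supremum, over such $u$, of the absolute difference between the
sample mean of $\sigma|u|$ and its expectation. Symmetrization and the
contraction principle \cite[Theorem 4.12]{LTa} give, with independent random
signs $\epsilon_i$,
\[
EY\le4E\Big|\frac1N\sum_i\epsilon_i\psi(X_i)\Big|\le4\sqrt{d_V/N}.
\]
Apply (\ref{eq:bou}) with $b=C\sqrt{d_V}$ and $t=\sqrt{d_V}$. If $C_0$ is large
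enough, then $Y\le0.04$ with probability at least $1-e^{-\sqrt d}$. On this
event, by homogeneity, the sample mean of $\sigma|u|$ is at least $0.05\|u\|_2$
for every $u\in V$. Now take $u=\hat v-v$ and average (\ref{eq:tri}) over the
sample. The left side is at most zero, so $0.05\|u\|_2\le2\eta$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:norm}}]
All the quantities are invariant under affine changes of variables, so let $m=0$
and $A=I$. Write $u(z)=u(0)+a^\top z+z^\top Hz/2$. Then $b_\nu(u)=\|H\|_F$ and
$[u]_\nu^2=|a|^2+\|H\|_F^2$.

(i) The function $(z^\top Hz-\tr H)/2$ is orthogonal to the affine functions and
has squared norm $\|H\|_F^2/2$. The variance of $u$ is $|a|^2+\|H\|_F^2/2$.

(ii) The operator norm of $(A')^{-1/2}$ is at most $\sqrt L$, which gives the
first claim. For the second,
\[
[u]_{\nu'}^2\le2(|a|+S\|H\|_F)^2+4\|H\|_F^2
\le(2S^2+6)[u]_\nu^2\le9S^2[u]_\nu^2 .
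\]

(iii) Now let $a$ and $H$ denote the coefficients of $p$. Since $\|H\|_F\le1/2$,
the law $\hat\nu$ is normal, with precision $\hat A=I-H$ and mean
$\hat m=\hat A^{-1}a$. We have $I/2\preceq\hat A\preceq3I/2$ and
$|\hat m|_{\hat A}^2\le2|a|^2\le1$. Parts (i) and (ii) then give the last two
claims, because $3\sqrt2\le5$. Let $h_i$ be the eigenvalues of $H$. Since
$-\ln(1-t)-t\le t^2$ for $|t|\le1/2$,
\[
\mathrm{KL}(\nu\,\|\,\hat\nu)=\tfrac12a^\top\hat A^{-1}a
-\tfrac12\sum_i\{\ln(1-h_i)+h_i\}\le[p]_\nu^2 .
\]
Pinsker's inequality gives the first claim.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:path}}]
Translate so that $\mu=0$. With the stated probability,
\[
|B(s_k)|\le2\sqrt{ds_k}\quad(k\le k_*),\qquad
|y_{k+1}-y_k|\le2\sqrt{\tau s_k}\quad(k<k_*).
\]
We work on this event. Since $A_0^{-1}\preceq s_0I$ and
$|\nabla q(m_0)|=|Jm_0|\le|Jy_0|$,
\[
[q]_{\nu_0}\le\sqrt{s_0}\,\big(\sqrt\Lambda\,d+2\Lambda\sqrt{ds_0}\big)
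+s_0\Lambda\sqrt d\le4/\sqrt d .
\]
By Lemma \ref{lem:norm}(ii) it remains to show that $A_{k+1}\succeq A_k/2$ and
$|m_{k+1}-m_k|_{A_k}\le5\tau$.

Let $k<k_*$, and write $s=s_k$ and $s'=s_{k+1}\le2s$. The bound on $A_{k+1}$ is
clear. From (\ref{eq:nuk}) and $A_k^{1/2}=s^{-1/2}(I+sJ)^{1/2}$ we obtain
\[
A_k^{1/2}(m_{k+1}-m_k)=s^{-1/2}(I+sJ)^{1/2}(I+s'J)^{-1}(y_{k+1}-y_k)
-\frac\tau d\,G\,\{x_0+B(s)\},
\]
where $G=s^{1/2}J(I+sJ)^{-1/2}(I+s'J)^{-1}$. The first term has norm at most
$2\sqrt\tau$. Comparing eigenvalues shows that $|Gv|\le|v|_J$ and
$|Gv|\le s^{-1/2}|v|$ for all $v$. So the second term has norm at most
$(\tau/d)(d+2\sqrt d)\le3\tau$.

Let $k=k_*$ and $s=s_{k_*}\ge\Lambda d^3$. Then $A_k\preceq2J=2A_{k+1}$ and
$m_{k+1}=0$. Finally,
\[
|m_k|_{A_k}\le\sqrt2\,\big|(I+sJ)^{-1}\{x_0+B(s)\}\big|_J
\le\sqrt2\,\big(\Lambda d/s+2\sqrt{\Lambda d/s}\big)\le5 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:clean}}]
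Suppose first that $x_0\sim\Gamma$. By Bayes' formula, $\nu_k$ is the conditional
law of $x_0$ given $y_k$. The later increments of $B$ are independent of
$(x_0,y_k)$, so it is also the conditional law given $(y_k,\dots,y_{k_*})$. Hence
$\nu_k(|r|>\eta)$, read in decreasing order of $k$, is a nonnegative martingale.
Its mean is at most $4\delta/\eta$ by (\ref{eq:bad}). Doob's maximal inequality
gives, for $d\ge4$,
\[
P(\mathcal G_\eta^c)\le e^{-d/2}+16\delta/(\beta\eta)\le C\delta/\eta .
\]
(For $d=3$ the final bound is trivial, since $\delta\ge e^{-d/2}$.) Replacing the
law of $x_0$ by $Q$ adds at most $\delta$ to this probability. Replacing $Q$ by
an $M$-warm law multiplies it by at most $M$. This proves the first claim.

For the second claim let $\Gamma=N(0,J^{-1})$. By U.1, $\Gamma(K)\to1$. By U.2
there is a number $r_0$ with $|r-r_0|\le\Delta$ on $K$. Since
$Q(K)=\int_Ke^r\,d\Gamma\to1$, we have $r_0\to0$, and so $\sup_K|r|\to0$. It
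follows that $\|Q-\Gamma\|_{\TV}\to0$, and that $\{|r|>\eta\}\subset K^c$ for
large $d$.

Fix $k\le k_*$, and put $D=(I+s_kJ)^{-1}$ and $a=1/(1+s_k\lmin)$. By
(\ref{eq:nuk}), $E\nu_k(K^c)=P(|X|>R)$, where $X$ is normal with mean $Dx_0$ and
covariance
\[
s_k(D^2+D)\preceq s_k(a^2+a)I=(1-a^2)\lmin^{-1}I .
\]
Thus $E|X|^2\le a^2|x_0|^2+(1-a^2)d/\lmin\le R^2/C_K^2$. By Gaussian
concentration,
\[
P(|X|>R)\le\exp\{-\lmin R^2(1-1/C_K)^2/2\}\le\exp\{-(C_K-1)^2d/2\}.
\]
Markov's inequality and a union bound over the $O(d\ln d)$ values of $k$ finish
the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:chain}}]
We take $d$ large enough that $\Delta\le1/60$. All $o(1)$ terms below are uniform
in the state $x$ and the index $k$.

\emph{Step 1. The set-up.} Let $D=\hat J-J$. By U.2 every entry of $D$ is at most
$2\Delta/R^2$ in absolute value. Hence $\|D\|_F\le2\Delta d/R^2\le2\Delta\lmin$
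and $\hat J\succeq(1-2\Delta)\lmin I$. The matrix
$H=\hat J^{-1/2}D\hat J^{-1/2}$ therefore has $\|H\|_F\le4\Delta$. On $K$ we have
$|h_0(x)-x^\top Dx/2|\le\Delta$. Since $\tr H=\sum_iv_i^\top Dv_i/\hat\lambda_i$,
the sum in the definition of $h$ is within $2\Delta$ of $\tr H/2$. Put
$p(x)=(x^\top Dx-\tr H)/2$. Then on $K$
\begin{equation}\label{eq:hp}
|h-p|\le3\Delta,\qquad h\le\Delta d+2\Delta\sqrt d+3\Delta\le6\Delta d .
\end{equation}
Under $\gamma$, the function $p$ has mean zero and variance at most $8\Delta^2$.
The computation in the proof of Lemma \ref{lem:norm}(iii) gives
\begin{equation}\label{eq:mgf}
\int e^{tp}\,d\gamma\le e^{8t^2\Delta^2}\qquad\text{for }|t|\le1/(8\Delta).
\end{equation}
Let $a=1/C_K<1$. The covariance of $\xi\sim\gamma$ is at most
$(1+o(1))a^2R^2d^{-1}I$. Hence $|\xi|^2\le aR^2$ with probability $1-o(1)$, and
in particular $\gamma(K)\to1$. Together with (\ref{eq:hp}) and (\ref{eq:mgf}),
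this shows that $\mathcal Z=\int_Ke^h\,d\gamma\to1$, and that $W_1\to1$ in
$\gamma$-probability.

\emph{Step 2. Reversibility.} Let $\gamma_k$ be the joint law of $(x,y)$ when
$x\sim\gamma$ and $y$ is given by (\ref{eq:prop}). It is symmetric, and
$\int u(x)u(y)\,d\gamma_k\ge0$ for all $u\in L^2(\gamma)$. Write the kernel as
$P=\sum_kP_k+(1-\mathrm{acc})\,\mathrm{Id}$, where $P_k$ describes accepted moves
with index $k$, and $\mathrm{acc}(x)$ is the total acceptance probability. Then
\begin{equation}\label{eq:flow}
Q_K(dx)P_k(x,dy)=\mathcal Z^{-1}\min\{W_k(x),W_k(y)\}\,\gamma_k(dx,dy).
\end{equation}
This is symmetric, so $P$ is reversible. The minimum equals
$\int_0^\infty1\{W_k(x)>t\}1\{W_k(y)>t\}\,dt$. Hence each $P_k$, and therefore
$P$, is positive semidefinite on $L^2(Q_K)$.

\emph{Step 3. Acceptance.} Fix $x\in K$, and write $\bar k=\bar k(x)$. There are
at least $\bar k/8$ integers $k$ with $\bar k/4\le k\le\max\{1,\bar k/2\}$. Fix
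one of them. If $|\xi|^2\le aR^2$, then
\[
|y|^2\le R^2-(1-a)R^2/k+2|x^\top\xi|/\sqrt k .
\]
The variance of $x^\top\xi$ is at most $2R^2/\lmin\le2R^4/d$, and
$k\le1+6\Delta d$ by (\ref{eq:hp}). So Chebyshev's inequality gives
\[
P(y\notin K)\le o(1)+\frac{8k}{(1-a)^2d}=o(1).
\]
Next,
\[
p(y)=(1-1/k)\,p(x)+p(\xi)/k+\sqrt{(1-1/k)/k}\;x^\top D\xi .
\]
By symmetry, $x^\top D\xi\ge0$ with probability at least $1/2$. So for large $d$,
with probability at least $1/3$, we have $x^\top D\xi\ge0$, $|p(\xi)|\le0.1$ and
$y\in K$ together. On this event (\ref{eq:hp}) gives
\[
h(y)\ge(1-1/k)\,h(x)-0.2 .
\]
Since $h(x)<\bar k\le4k$, we get $h(y)\ge h(x)-4.2$. We also get $k\le\bar k(y)$.
Indeed, this is trivial for $k=1$. For $k\ge2$ we have
$h(x)\ge\bar k-1\ge2k-1\ge3k/2$, and so $h(y)\ge1.5(k-1)-0.2\ge k-1$.

The function $F(t)=e^t/(1+\max\{t,0\})$ is nondecreasing, and
$F(t-4.2)\ge e^{-4.2}F(t)$. Wherever $W_k>0$, we have $F(h)\le W_k\le2F(h)$. Thus
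$W_k(y)/W_k(x)\ge e^{-4.2}/2$ on the event above. Altogether,
\[
\inf_{x\in K}\mathrm{acc}(x)\ge e^{-4.2}/48>3\cdot10^{-4}.
\]

\emph{Step 4. Moves with $k\ge2$.} The function $W_k$ vanishes outside the set
$S_k=\{x\in K:h(x)\ge k-1\}$. By (\ref{eq:hp}) and (\ref{eq:mgf}) with
$t=1/(8\Delta)$,
\[
\gamma(S_k)\le\exp\{1/2-(k-1)/(8\Delta)\}\le e^{-k/(32\Delta)} .
\]
Let $\rho=\sqrt{1-1/k}$, so that $(1-\rho)/(1+\rho)\ge1/(4k)$. For
$g\in L^2(Q_K)$ put $u=|g|\sqrt{W_k}$. Bound the minimum in (\ref{eq:flow}) by
the geometric mean, and apply (\ref{eq:nelson}) and then H\"older's inequality:
\[
\mathcal Z\,\langle g,P_kg\rangle\le\|u\|_{L^{1+\rho}(\gamma)}^2
\le\gamma(S_k)^{\frac{1-\rho}{1+\rho}}\|u\|_{L^2(\gamma)}^2
\le e^{-1/(128\Delta)}\int g^2W_k\,d\gamma .
\]
Here and below, unmarked inner products and norms are those of $L^2(Q_K)$. Since
$\sum_kW_k=e^h1_K$, summation gives
$\sum_{k\ge2}\langle g,P_kg\rangle\le e^{-1/(128\Delta)}\|g\|^2=o(1)\|g\|^2$.

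\emph{Step 5. Moves with $k=1$.} Here $\gamma_1=\gamma\otimes\gamma$. So the
measure (\ref{eq:flow}) has the density
\[
\zeta(x,y)=\mathcal Z\min\{W_1(x),W_1(y)\}\,e^{-h(x)-h(y)}
\]
with respect to $Q_K\otimes Q_K$. Under that measure $E\zeta^2\le1$, because
$W_1\le e^h$. Also
\[
E\zeta=\mathcal Z^{-1}\int\min\{W_1(x),W_1(y)\}\,d\gamma_1\ge1-o(1)
\]
by Step 1. Hence $E(\zeta-1)^2=o(1)$. If $\int g\,dQ_K=0$, then Cauchy--Schwarz
gives $\langle g,P_1g\rangle=E[(\zeta-1)g(x)g(y)]\le o(1)\|g\|^2$.

\emph{Step 6. Conclusion.} By Steps 2--5, every $g$ with mean zero satisfies
\[
0\le\langle g,Pg\rangle\le(1-3\cdot10^{-4}+o(1))\|g\|^2 .
\]
This proves the bound on the gap. Applying it to $g=1_A-Q_K(A)$ bounds the
conductance. Applying it to $g=dQ_0/dQ_K-1$ gives
$\|Q_t-Q_K\|_{\TV}\le\frac12\|g\|(1-10^{-4})^t$. For an $M$-warm start,
$\|g\|^2\le M$. For $Q_0=\gamma(\cdot\mid K)$, (\ref{eq:hp}) and (\ref{eq:mgf})
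give $1+\|g\|^2=\mathcal Z\gamma(K)^{-2}\int_Ke^{-h}\,d\gamma\le1+o(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
(a) Let $\varphi$ be the standard normal density, and let
$\ell=\varphi\,1\{|x_1|>\delta\}$. Then T.1 holds and $f\le2\varphi$. Let
$A=\{x_1>\delta\}$ and $Q_0=Q(\cdot\mid A)$, which is $2$-warm. An accepted
increment $\sigma Z$ that leaves $A$ must have $\sigma|Z_1|>2\delta$. We bound the
minimum of two densities by their geometric mean, and use
$\int\sqrt{\varphi(x)\varphi(x+v)}\,dx=e^{-|v|^2/8}$. This shows that the
stationary probability of a step out of $A$ is at most
\[
2E\big[e^{-\sigma^2|Z|^2/8}\,1\{\sigma|Z_1|>2\delta\}\big]
\le4e^{-2\delta^2/\sigma^2}(1+\sigma^2/4)^{-(d-1)/2}
\le4e^{-\delta\sqrt d/32}.
\]
For the last inequality, use the exponential factor if
$\sigma^2\le\delta/\sqrt d$, and the other factor otherwise. Since $Q_t\le2Q$ for
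every $t$, we get $Q_t(A^c)\le8te^{-\delta\sqrt d/32}$. On the other hand
$Q(A^c)=1/2$.

(b) Let $G_0$ be $N(0,I)$ conditioned on $\{|x|\le2\sqrt d\}$. For a unit vector
$v$, let $G_v$ be its translate by $10\sqrt d\,v$, and let $S_v$ be the support
of $G_v$. Put
\[
Q=\delta G_0+(1-\delta)G_v,\qquad Q_0=M\delta\,G_0+(1-M\delta)G_v,\qquad\ell=f .
\]
Then $Q_0\le MQ$. Since $\delta\ge e^{-d/2}$, we have
$(1-\delta)G_v\le N(10\sqrt d\,v,I)$, so T.1 holds.

Let $v$ be uniform on the sphere. A fixed point lies in $S_v$ only if its angle
with $v$ is at most $\arcsin(1/5)$, which has probability at most $e^{-d/4}$.
Suppose the start comes from $G_0$. Until the algorithm queries a point of
$S_v$, it receives the same answers as it would from the density of
$\delta G_0$, and these do not depend on $v$. So for some $v$, the conditional
probability that its output lies in $S_v$ is at most
$(e^{d/8}+1)e^{-d/4}\le1/4$. For this $v$ the output lies in $S_v$ with
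probability at most $1-3M\delta/4$, whereas $Q(S_v)=1-\delta\ge1-M\delta/2$.

(c) Let $G=(X+X^\top)/2$, where $X$ is a $d\times d$ matrix of independent
standard normals. Then $G$ is standard normal in the space of symmetric matrices
with the Frobenius inner product. Put $J=I+G/(8\sqrt d)$ and
$\ell(x)=\exp(-x^\top Jx/2)$. The operator norm of $G$ has mean at most
$2\sqrt d$, so $I/2\preceq J\preceq2I$ with probability at least $1/2$.

First give the algorithm a starting point from $N(0,2I)$, independent of $G$.
Each evaluation reveals one linear functional of $G$. By induction on the
evaluations, given all that the algorithm has seen, $G$ is a translated standard
normal vector on an affine subspace of dimension at least $d^2/4$. By Anderson's
inequality, any estimate $\hat J$ satisfies
\[
P\big(\|\hat J-J\|_F^2\le d/512\big)
\le P\big(\chi^2_{\lceil d^2/4\rceil}\le d^2/8\big)\le e^{-cd^2}.
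\]
When $I/2\preceq J\preceq2I$, the density of $N(0,J^{-1})$ is at most $2^d$ times
that of $N(0,2I)$. Hence, for some such $J$, the algorithm started from an exact
draw achieves $\|\hat J-J\|_F^2\le d/512$ with probability at most
$2^{d+1}e^{-cd^2}$. It remains to show that either kind of output would give
such an estimate.

Suppose that a normal law with precision $\hat J$ is within $1/2$ of $Q$. Their
Hellinger affinity is at least $1/2$. It is also at most
$\prod_i\{2\sqrt{t_i}/(1+t_i)\}^{1/2}$, where the $t_i$ are the eigenvalues of
$J^{-1/2}\hat JJ^{-1/2}$. This forces $\sum_i(t_i-1)^2\le C$, and so
$\|\hat J-J\|_F\le C$.

Finally, the second moment matrix $\hat\Sigma$ of $N=2^{18}d$ independent draws
satisfies $E\|\hat\Sigma-J^{-1}\|_F^2\le8d^2/N$. Project $\hat\Sigma$ on the
convex set $\{I/2\preceq\Sigma\preceq2I\}$ and invert. This multiplies the
Frobenius error by at most $4$. By Markov's inequality,
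$\|\hat J-J\|_F^2\le512d^2/N=d/512$ with probability at least $3/4$. For a list
within distance $1/2$ of independent draws the probability is still at least
$1/4$, which is impossible for large $d$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:int}}]
By Theorem \ref{thm:chain}, the stationary autocovariance of $g$ at lag $j$ is at
most $(1-10^{-4})^jv_g$. So the stationary mean square error is at most
$2\cdot10^4v_g/N$. The squared error never exceeds $4\bar g^2$. Hence replacing
$Q_K$ by the actual law of $X_{N_0}$ adds at most $4\bar g^2(1-10^{-4})^{N_0}$.
Each of the two terms is at most $\varepsilon/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:Z}}]
In this proof the constants depend on the bounds in Z.2. In the coordinates
$u_j=\sqrt n\,a_j^\top(\theta-\theta_0)$ the quasi-posterior is a product. Fix $j$
and drop it from the notation. The corresponding factor is proportional to
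$e^{-S(u)^2}1\{|u|\le\sqrt n\}$, where
\[
S(u)=n^{-1/2}\sum_i\big(1\{U_i\le a^\top\theta_0+u/\sqrt n\}-\alpha\big).
\]
Let $L(u)=S(0)+\kappa u$. For $|u|\le\sqrt n$, the difference $S(u)-L(u)$ is the
sum of two terms. One is a bias of size at most $Cu^2/\sqrt n$. The other is
$\pm n^{-1/2}$ times a centered binomial variable with success probability at
most $C|u|/\sqrt n$. Therefore $E(S-L)^4\le C(1+u^8)/n$.

The means of $S(u)$ and $L(u)$ are at least $c|u|$ in absolute value. So
Hoeffding's inequality gives $Ee^{-\min\{S^2,L^2\}}\le Ce^{-cu^2}$. It also gives
$Ee^{-L^2}\le Ce^{-cu^2}$ for all real $u$. Now
\[
|e^{-S^2/2}-e^{-L^2/2}|\le C|S-L|\,e^{-\min\{S^2,L^2\}/4}.
\]
By Cauchy--Schwarz and integration over $u$,
\[
E\int_\RR\big(e^{-S^2/2}\,1\{|u|\le\sqrt n\}-e^{-L^2/2}\big)^2du\le Cn^{-1/2}.
\]
The integral $\int e^{-L^2}du=\sqrt\pi/\kappa$ is nonrandom and bounded below.
For nonzero $g_1,g_2\in L^2(\RR)$, the distance between $g_1/\|g_1\|$ and
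$g_2/\|g_2\|$ is at most $2\|g_1-g_2\|/\|g_2\|$. Hence the squared Hellinger
distance from this factor to $N(-S(0)/\kappa,1/(2\kappa^2))$ has mean at most
$Cn^{-1/2}$. Let $\Gamma$ be the product of these normal laws, expressed in the
local parameter. Squared Hellinger distance is subadditive over products and
dominates squared total variation distance. Summing over $j$ proves the result.
\end{proof}

\end{document}
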